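\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[left=2cm,top=1cm,right=3cm,includehead,includefoot]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\He}{\mathrm{He}}

\title{Critical dimensions for the admissibility of a posterior predictive mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Under a proper prior and mild conditions, the posterior predictive mean is admissible. This note asks how far that conclusion extends to the flat prior on a $d$-dimensional normal mean, when the quantity to be predicted depends on the observation error. Suppose the dependence is a combination of Hermite polynomials of degree $k\geq2$, which corresponds to a form of degree $k$. The flat prior rule is shown to be admissible for $d\leq 2k$, and also for $d=2k+1$ whenever the form takes both signs. Both bounds are exact for almost every form. For the sum of the $k$th Hermite polynomials of the $d$ errors, the largest admissible dimension is $2k$ for even $k$ and $2k+1$ for odd $k$. In addition, independent one-dimensional problems of Hermite ranks $k_1,\dots,k_d$ can be combined admissibly if and only if $\sum_j1/k_j\leq2$.
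\end{abstract}

\section{Introduction and Motivation}
As shown by [Gopalan], a point prediction that minimizes posterior predictive risk is admissible when the prior is proper and positive and the risks are suitably regular. The framework there allows any joint law for the observed and the predicted data given the parameter, and the dependence between the two plays no part in the result. The aim of this note is to show that, once propriety is dropped, this dependence decides whether the result survives. The model is the simplest available: a normal observation with unknown mean in $\R^d$, a flat prior, and squared error loss.

A few thresholds are classical. Predicting an independent replicate amounts to estimating the mean, so the flat prior rule is admissible exactly for $d\leq2$ [Stein 1956]. For one coordinate of a non-normal location vector the threshold can be three ([Portnoy], [Berger]). The closest earlier work is [Johnstone], where the target is the squared length of the observation error and the threshold is four. The same threshold appears for coverage indicators and other functions of that length ([Brown and Hwang], [Fourdrinier and Lepelletier]); see [Fourdrinier and Wells] for a review. The general link between admissibility and differential inequalities is developed in [Brown], and [Eaton] gives a recurrence condition for admissibility, which for this model and prior holds only when $d\leq2$. To the author's knowledge, exact thresholds for dependence of higher order have not been determined.

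Here it is shown that the threshold can be arbitrarily large, and it is found exactly in several families. A scaling argument gives admissibility up to dimension $2k$ when the dependence has order $k$. The main point is that scaling does not give the right answer. For \emph{every} form of degree $k$ that takes both signs, admissibility persists in dimension $2k+1$ (Theorem 4), and for almost every form it fails from dimension $2k+2$ on (Theorem 5). For instance, if $Z_1,\dots,Z_d$ are the observation errors, the flat prior prediction of $\sum_j(Z_j^3-3Z_j)$ is admissible exactly for $d\leq7$, and that of $\sum_j(Z_j^4-6Z_j^2+3)$ exactly for $d\leq8$.

The extra dimension comes from a Liouville theorem for $P(\partial)u\geq u^2$ on all of $\R^{2k+1}$. Its nearest relative is the blow-up theorem of [Yordanov and Zhang] and [Zhou] for the wave equation at the Strauss exponent, which equals $2$ in $1+4$ dimensions. The idea of testing against superposed plane waves is borrowed from that literature. Those results use compactly supported initial data and finite speed of propagation. Neither is available here, and $P$ need not be hyperbolic.

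\section{Definitions and Assumptions}
Throughout, $Z$ is standard normal in $\R^d$ with density $\phi$, and $B_R$ is the ball of radius $R$ about the origin. The norms $\|\cdot\|_p$ refer to Lebesgue measure, and $D=-i\partial$. Positive constants $c,C$ may change from line to line.

\paragraph{Definition 1:} For an unknown $\theta\in\R^d$, the data observed and the data to be predicted are
\[
Y_{obs}=\theta+Z,\qquad Y_{pred}=A\theta+V\in\R^N .
\]
Here $A$ is a known matrix, the law of $(Z,V)$ is known and free of $\theta$, and $E|V|^2<\infty$. The \textit{prediction risk} of a rule $\hat Y$ is $E_\theta|\hat Y(Y_{obs})-Y_{pred}|^2$. A rule is \textit{admissible} if no rule has risk at most as large at every $\theta$ and smaller at some $\theta$.

\paragraph{Definition 2:} Under the flat prior, conditioning on $Y_{obs}=y$ leaves the law of $(Z,V)$ unchanged. The posterior predictive mean is therefore $\hat Y_0(y)=Ay+EV$, called the \textit{flat prior rule}. The \textit{dependence function} is
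\[
h(z)=E[\,Y_{pred}-\hat Y_0(Y_{obs})\mid Z=z\,]=E[V\mid Z=z]-EV-Az .
\]
It satisfies $Eh(Z)=0$ and $E|h(Z)|^2<\infty$. Every such $h$ arises in a model with a joint density: take $A=0$, and let $V$ be $h(Z)$ plus independent standard normal noise.

\paragraph{Definition 3:} For measurable $g:\R^d\to\R^N$, put $\mu(\theta)=E|g(\theta+Z)|^2$. The \textit{gain} of $g$ is the risk of $\hat Y_0$ minus the risk of $\hat Y_0+g$, namely
\begin{equation}\label{gain}
\Delta_g(\theta)=E|h(Z)|^2-E|g(\theta+Z)-h(Z)|^2=2E[g(\theta+Z)\cdot h(Z)]-\mu(\theta).
\end{equation}
It is $-\infty$ if $\mu(\theta)=\infty$. Thus admissibility of $\hat Y_0$ depends only on $h$. If $\Delta_g\geq0$ everywhere, the Cauchy--Schwarz inequality gives $\mu\leq4E|h(Z)|^2$. To prove admissibility it is enough to deduce from $\Delta_g\geq0$ that $\mu$ vanishes at one point, for then $g=0$ almost everywhere.

\paragraph{Definition 4:} The Hermite polynomials are defined by $\He_\alpha\phi=(-\partial)^\alpha\phi$, so that $E\,\He_\alpha(Z)^2=\alpha!$. If $h=\sum_\alpha c_\alpha\He_\alpha$, its \textit{symbol} is the entire function $P(\xi)=\sum_\alpha c_\alpha\xi^\alpha$, and its \textit{Hermite rank} is the least $|\alpha|$ with $c_\alpha\neq0$. The Fourier transform of $h\phi$ is $P(-i\xi)e^{-|\xi|^2/2}$, so a rotation of coordinates acts on $h$ and on $P$ in the same way. A \textit{form} is a real, scalar, homogeneous polynomial. It is \textit{definite} if it has no real zero other than the origin.

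\medskip
Standard facts on oscillatory integrals (stationary phase with parameters and van der Corput's lemma) are used as in Chapter VIII of [E.~M.~Stein]. Two further results are quoted, for a smooth real function $f$.
\begin{itemize}
\item[(L)] If the Hessian of $f$ has rank at least $\ell$ on the support of $a\in C_c^\infty$, then $|\int e^{i(x\cdot y+tf(y))}a(y)dy|\leq C(1+|x|+|t|)^{-\ell/2}$ [Littman].
\item[(HN)] If the Hessian of $f$ has constant rank $\ell$ near a point, then the level set of $\nabla f$ through that point is locally an affine subspace of codimension $\ell$ [Hartman and Nirenberg].
\end{itemize}

\section{Theorems}
The first two theorems are general criteria. The first uses the rescaled test functions of [Mitidieri and Pohozaev], and the second uses a separation argument in the manner of [Stein 1955].

\paragraph{Theorem 1:} Suppose there are weights $w_1,\dots,w_d\geq0$ with $\sum_jw_j\leq2$ such that $w\cdot\alpha\geq1$ whenever $c_\alpha\neq0$. Then the flat prior rule is admissible.

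\paragraph{Proof:} Let $\Delta_g\geq0$ everywhere. The set $\mathcal A$ of coordinatewise minimal elements of $\{\beta:c_\beta\neq0\}$ is finite, by Dickson's lemma. Assign each $\beta$ with $c_\beta\neq0$ to one $\alpha\in\mathcal A$ with $\alpha\leq\beta$, and let $h_\alpha$ be the sum of $c_\beta\He_{\beta-\alpha}$ over the $\beta$ assigned to $\alpha$. Since $(\beta-\alpha)!\leq\beta!$, the variable $h_\alpha(Z)$ is square integrable. Hence $v_\alpha(\theta)=E[g(\theta+Z)\cdot h_\alpha(Z)]$ satisfies $|v_\alpha|\leq C\sqrt\mu$. In the sense of distributions,
\[
\mu(\theta)\leq2E[g(\theta+Z)\cdot h(Z)]=2\sum_{\alpha\in\mathcal A}\partial^\alpha v_\alpha(\theta).
\]
The equality holds for finite Hermite sums by differentiation under the integral sign. It passes to the limit because $\mu$ is bounded, which makes the expectations converge uniformly in $\theta$.

Let $\zeta:\R\to[0,1]$ be smooth, even, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $n=\max_{\mathcal A}|\alpha|$, and for $R\geq1$ put $\zeta_R(\theta)=\prod_j\zeta(\theta_j/R^{w_j})^{2n}$. The support of $\zeta_R$ has volume at most $CR^2$. For $\alpha\in\mathcal A$ one has $|\partial^\alpha\zeta_R|\leq CR^{-1}\sqrt{\zeta_R}$, and $\partial^\alpha\zeta_R$ vanishes outside
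\[
S_R=\{\theta:|\theta_j|\geq R^{w_j}\text{ for some $j$ with }w_j>0\}.
\]
Testing against $\zeta_R$ and using the Cauchy--Schwarz inequality gives
\[
\int\mu\zeta_R\leq C\Big(\int_{S_R}\mu\zeta_R\Big)^{1/2}.
\]
So $\int\mu\zeta_R\leq C^2$, and $\mu\zeta_\infty$ is integrable, where $\zeta_\infty$ is the increasing limit of $\zeta_R$. The sets $S_R$ decrease to the empty set, so the right side tends to zero. Thus $\int\mu\zeta_\infty=0$, and $\mu$ vanishes somewhere. \hfill$\Box$

\paragraph{Theorem 2:} Under either of the following conditions, some rule has strictly smaller risk than the flat prior rule at every $\theta$.
\begin{itemize}
\item[(a)] There are $q\in[1,\infty]$ and a nonzero Schwartz function $\psi\geq0$ such that, for all finitely supported positive measures $\pi$,
\begin{equation}\label{sob}
\|\psi*\pi\|_q\leq C\|(h\phi)*\pi\|_s,\qquad\text{where }\frac1s=\frac12+\frac1{2q}.
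\end{equation}
\item[(b)] For some $\epsilon>0$, $\int_{B_\epsilon}|P(i\xi)|^{-2}d\xi<\infty$.
\end{itemize}

\paragraph{Proof:} Assume (a). For $\pi\neq0$ put $m=\phi*\pi$ and $T=(h\phi)*\pi$. For bounded $g$,
\[
\int\Delta_g\,d\pi=\int(2g\cdot T-|g|^2m).
\]
Truncating $T/m$ shows that the supremum of this over bounded $g$ is $J(\pi)=\int|T|^2/m$.

Since $\psi$ has a positive lower bound on some ball, $\phi$ is dominated by a combination of translates of $\psi$ with summable positive coefficients. Together with \eqref{sob} and H\"older's inequality, this gives
\[
\|m\|_q\leq C\|\psi*\pi\|_q\leq C\|T\|_s\leq CJ(\pi)^{1/2}\|m\|_q^{1/2}.
\]
As $0<\|m\|_q<\infty$, it follows that $J(\pi)\geq c\|m\|_q\geq c\int m\phi$. In other words, with the strictly positive function $\gamma=c\,\phi*\phi$,
\begin{equation}\label{lower}
J(\pi)\geq\int\gamma\,d\pi\qquad\text{for all finitely supported }\pi\geq0.
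\end{equation}

It remains to find one $g$ with $\Delta_g\geq\gamma$ everywhere. On the Hilbert space $L^2(e^{-|x|^2}dx;\R^N)$, the map $g\mapsto\Delta_g(\theta)$ is concave, and it is upper semicontinuous by \eqref{gain} and Fatou's lemma. Its superlevel sets are bounded, because $e^{-|x|^2}\leq C_\theta\phi(x-\theta)$. They are therefore weakly compact. Consequently, for any $\theta_1,\dots,\theta_n$, the set
\[
\{r\in\R^n:\text{for some }g,\ r_i\leq\Delta_g(\theta_i)\text{ for all }i\}
\]
is closed and convex, and it is stable under decreasing coordinates. If it omitted $(\gamma(\theta_i))_i$, strict separation would give a positive measure $\pi$ on these points with $J(\pi)<\int\gamma\,d\pi$, contrary to \eqref{lower}. So the weakly compact sets $\{g:\Delta_g(\theta)\geq\gamma(\theta)\}$ have the finite intersection property, and hence have a common point.

Under (b), choose a nonzero Schwartz function $\psi\geq0$ whose Fourier transform is supported in $B_\epsilon$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
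\[
\|\psi*\pi\|_\infty\leq C\int_{B_\epsilon}|\hat\pi|\leq C\Big(\int_{B_\epsilon}|P(-i\xi)|^{-2}d\xi\Big)^{1/2}\|(h\phi)*\pi\|_2 .
\]
This is (a) with $q=\infty$. \hfill$\Box$

\medskip
For independent problems the two criteria meet. Stein's threshold is the case of the next theorem in which every rank is one.

\paragraph{Theorem 3:} Let $h(z)=(h_1(z_1),\dots,h_d(z_d))$, where $h_j\neq0$ has Hermite rank $k_j$. The flat prior rule is admissible if and only if $\sum_j1/k_j\leq2$.

\paragraph{Proof:} Put $\sigma=\sum_j1/k_j$. If $\sigma\leq2$, apply Theorem 1 with $w_j=1/k_j$. For the converse, $|P(i\xi)|^2\geq c\sum_j\xi_j^{2k_j}$ near the origin, and the set where this sum is at most $t^2$ has volume $Ct^\sigma$. So Theorem 2(b) applies when $\sigma>2$. \hfill$\Box$

\medskip
The next theorem goes one dimension past the scaling bound, with no regularity assumption on the zero set of the symbol.

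\paragraph{Theorem 4:} Let the symbol $P$ be a form of degree $k\geq1$. The flat prior rule is admissible if $d\leq2k$. It is also admissible if $d=2k+1$ and $P$ takes both signs.

\paragraph{Proof:} The first statement is Theorem 1 with $w_j=1/k$. Assume now that $d=2k+1$ and that $P$ takes both signs.

\medskip\noindent\textit{Step 1: either Theorem 1 applies, or the zero set of $P$ has a piece with three nonzero curvatures.}
Write $P=P_0P_1^2$, where $P_0$ is a squarefree form. Then $P_0$ takes both signs, and after a rotation $P_0(0,\dots,0,1)>0$. The discriminant of $P_0(\xi',\cdot)$ is a nonzero polynomial in $\xi'\in\R^{d-1}$. So there is a $\xi'\neq0$ for which $P_0(\xi',\cdot)$ takes a negative value and has only simple roots. Its leading coefficient is positive, so it has a real root. Near the resulting point, $P$ vanishes on the graph of a smooth function $\xi_d=\tilde f(\xi')$, homogeneous of degree one. Move to a point where the rank $\ell$ of the Hessian of $\tilde f$ is maximal, and hence locally constant.

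Suppose $\ell\leq2$. By (HN), $\nabla\tilde f$ is constant on a piece of an affine subspace of codimension $\ell$. This subspace is linear, since $\nabla\tilde f$ is constant along rays, and $\tilde f(\xi')=\xi'\cdot\nabla\tilde f$ is linear on the piece. So the graph contains an open piece of a linear subspace $\Lambda\subset\R^d$ of codimension $\ell+1$, along which it has a constant normal $\nu\perp\Lambda$. On this piece, and hence on all of $\Lambda$, $P$ vanishes and $\nabla P$ is a multiple of $\nu$. Rotate so that $\nu$ is the first axis and $\Lambda=\{\xi_1=\dots=\xi_{\ell+1}=0\}$. Every monomial of $P$ then contains $\xi_1$ or has degree at least two in $\xi_2,\dots,\xi_{\ell+1}$. Theorem 1 applies with $w_1=1$, $w_2=\dots=w_{\ell+1}=1/2$ and all other weights zero.

So assume $\ell\geq3$. After a rotation of $\xi'$, there is an open ball $\Omega\subset\R^{d-2}$ such that $P$ vanishes at
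\[
\omega(y)=(1,y,f(y)),\qquad y\in\overline\Omega,
\]
where $f(y)=\tilde f(1,y)$. The radial direction is in the kernel of the Hessian of $\tilde f$. Hence the Hessian of $f$ has constant rank $\ell$, and so constant signature, on $\overline\Omega$.

\medskip\noindent\textit{Step 2: a differential inequality.}
Let $\Delta_g\geq0$ everywhere, and put $u=\phi*g$, which is smooth. Since $E[g(\theta+Z)h(Z)]=P(\partial)u(\theta)$, equation \eqref{gain} and Jensen's inequality give
\[
F:=2P(\partial)u\geq\mu\geq u^2 .
\]
It suffices to show that $F=0$. From here on the variable is written $x$. Fix a smooth $\chi$ with $1_{B_1}\leq\chi\leq1_{B_2}$, and put $\chi_R(x)=\chi(x/R)$ and $M(R)=R^{-1}\int_{B_R}F$. Integration by parts gives
\[
\int F\chi_R^{2k}\leq CR^{-k}\int|u|\chi_R^k\leq CR^{d/2-k}\Big(\int F\chi_R^{2k}\Big)^{1/2}.
\]
Since $d-2k=1$, it follows that
\begin{equation}\label{apriori}
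M(R)\leq C\qquad\text{for all }R>0 .
\end{equation}

\medskip\noindent\textit{Step 3: test functions.}
Fix a smooth $a$ that is positive on $\Omega$ and zero elsewhere. For $L>0$ define
\begin{equation}\label{H}
H_L(x)=\int\frac{a(y)\,dy}{L-ix\cdot\omega(y)}=\int_0^\infty e^{-L\lambda}\int e^{i\lambda x\cdot\omega(y)}a(y)\,dy\,d\lambda,
\qquad\Phi_L=\operatorname{Re}H_L .
\end{equation}
These functions are smooth, $P(\partial)H_L=0$, and $0<\Phi_L\leq C/L$. Also $H_L(rx)=r^{-1}H_{L/r}(x)$ for $r>0$. Furthermore,
\begin{equation}\label{holder}
|H_L(x)-H_{L'}(x)|\leq CL^{1/2}|x|^{-3/2}\qquad(0<L'\leq L).
\end{equation}
Indeed, if $|(x_2,\dots,x_d)|\leq c|x|$ with $c$ small, then $|x\cdot\omega|\geq|x|/2$ on $\Omega$, and \eqref{holder} follows from the first formula in \eqref{H}. Otherwise (L) and the second formula bound the difference by $C\int_0^\infty\min(1,L\lambda)(\lambda|x|)^{-3/2}d\lambda$, which again gives \eqref{holder}. Therefore $H_0=\lim_{L\to0}H_L$ exists away from the origin, is continuous and homogeneous of degree $-1$, and satisfies \eqref{holder} with $L'=0$.

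For a smooth $\Psi$, put
\[
[\Psi]_R=\sum_{j=0}^{k-1}R^{j-k}\|\nabla^j\Psi\|_{L^2(B_{2R}\setminus B_R)} .
\]
By Leibniz's rule and $u^2\leq F$,
\begin{equation}\label{test}
\Big|\int u\,\big(P(\partial)(\Psi\chi_R)-\chi_RP(\partial)\Psi\big)\Big|\leq C\big(R\,M(2R)\big)^{1/2}[\Psi]_R .
\end{equation}
The bounds needed are, for $R\geq2$ and $L\geq1$,
\begin{equation}\label{bracket}
[H_1]_R\leq C\Big(\frac{\log R}{R}\Big)^{1/2},\qquad[H_1-H_L]_R\leq C_LR^{-1/2}.
\end{equation}
To prove them, differentiate the second formula in \eqref{H} $j$ times, and write $b(\lambda)$ for $e^{-\lambda}$ or $e^{-\lambda}-e^{-L\lambda}$ respectively. The range $\lambda\leq1/R$ contributes $O(R^{-j-1})$ pointwise, so its squared $L^2(B_{2R})$ norm is $O(R^{2(k-j)-1})$. For the range $\lambda>1/R$, fix $x_d$ and apply Plancherel's theorem in the other variables. The frequency is $(\lambda,\lambda y)$, with Jacobian $\lambda^{d-2}=\lambda^{2k-1}$. After integration over $|x_d|\leq2R$, the squared norm is at most
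\[
CR\int_{1/R}^\infty\lambda^{1-2(k-j)}\,b(\lambda)^2\,d\lambda .
\]
For $j\leq k-2$ this is $O(R^{2(k-j)-1})$. For $j=k-1$ it is $O(R\log R)$ in the first case. In the second case it is at most $C_LR$, because $|b(\lambda)|\leq\min(L\lambda,e^{-\lambda})$. This proves \eqref{bracket}.

Equations \eqref{apriori}, \eqref{test} and \eqref{bracket}, with $\Psi=\Phi_1$, now give
\begin{equation}\label{first}
\int_{B_R}F\Phi_1\leq C(\log R)^{1/2}.
\end{equation}

\medskip\noindent\textit{Step 4: a test function of size $1/|x|$ in every direction.}
The function $\Phi_1$ can be much smaller than $1/|x|$ in some directions. The imaginary part of $H_1$ will cover these.

Let $K_\pm$ be the set of unit vectors $x$ with $\pm x\cdot\omega\geq0$ on $\Omega$, and let $K=K_+\cup K_-$. As $f$ is not affine, $x\cdot\omega$ is not identically zero. Hence $K_+$ and $K_-$ are disjoint compact sets, and monotone convergence in \eqref{H} gives $\pm\operatorname{Im}H_0>0$ on $K_\pm$.

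If a unit vector $x$ is not in $K$, then $\operatorname{Re}H_0(x)>0$. To see this, join a small ball where $x\cdot\omega>0$ to one where $x\cdot\omega<0$ by parallel segments, filling a compact tube in $\Omega$. Each segment contains a zero of the Lipschitz function $x\cdot\omega$. So for small $L$ the part of the tube where $|x\cdot\omega|\leq L$ has measure at least $cL$, and $\Phi_L(x)$ stays bounded away from zero as $L\to0$.

Let $S$ be the compact set of unit vectors $x$ for which $y\mapsto x\cdot\omega(y)$ vanishes together with its gradient at some $y_0\in\overline\Omega$. Such an $x$ has $x_d\neq0$. If the Hessian of $f$ is semidefinite, then $x\cdot\omega$ is convex or concave, and so $S\subset K$. If the Hessian is indefinite, then $x\cdot\omega$ takes both signs in $\Omega$ near $y_0$, and so $S\cap K=\emptyset$. (This includes $y_0\in\partial\Omega$, since an indefinite quadratic form takes both signs on every open half-space.)

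In either case there is a smooth function $\eta$ on the sphere that equals $\pm1$ near $K_\pm$ and is locally constant near $S$. Extend it to be homogeneous of degree zero. Let $\Gamma$ be the support of $\nabla\eta$ in $\R^d\setminus\{0\}$, a cone that avoids $K\cup S$. By compactness, $C_0\operatorname{Re}H_0+\eta\operatorname{Im}H_0$ is positive on the whole sphere when $C_0$ is large. Put
\[
W=C_0\Phi_1+\eta\operatorname{Im}H_1 .
\]
By \eqref{holder}, there is an $R_0\geq2$ such that for $|x|\geq R_0$,
\begin{equation}\label{pos}
W(x)\geq c/|x|,\qquad\text{and}\qquad\Phi_1(x)\geq c/|x|\ \text{ if }x\in\Gamma .
\end{equation}

At unit vectors of $\Gamma$, every derivative of $H_L$ is bounded uniformly in $0<L\leq1$. Indeed, near such a vector a partition of unity splits $a$ into pieces on which either $x\cdot\omega$ or its $y$-gradient is bounded away from zero. For the former pieces use the first formula in \eqref{H}. For the latter, the inner integral in the second formula decays rapidly in $\lambda$. By scaling, $|\nabla^jH_1|\leq C|x|^{-1-j}$ on $\Gamma\setminus B_1$. Every term of $P(\partial)W$ that survives in Leibniz's rule contains a derivative of $\eta$, so
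\begin{equation}\label{PW}
|P(\partial)W(x)|\leq C|x|^{-k-1}1_\Gamma(x)\qquad(|x|\geq1).
\end{equation}

\medskip\noindent\textit{Step 5: $M$ is small along a sequence.}
For $R\geq2R_0$, integrate $F$ against the nonnegative function $W(\chi_R-\chi_{R_0})$ and integrate by parts. The terms with derivatives of $\chi_{R_0}$ do not depend on $R$. Those with derivatives of $\chi_R$ are $O((\log R)^{1/2})$, by \eqref{apriori}, \eqref{test}, \eqref{bracket} and $[W]_R\leq C[H_1]_R$. By \eqref{PW}, the remaining term is at most
\[
C\Big(\int_{\Gamma\cap(B_{2R}\setminus B_{R_0})}\frac{u^2}{|x|}\Big)^{1/2}\Big(\int_{B_{2R}\setminus B_{R_0}}|x|^{-2k-1}\Big)^{1/2}\leq C(\log R)^{1/4}(\log R)^{1/2},
\]
where \eqref{first} and \eqref{pos} bound the first factor. Using \eqref{pos} again,
\[
\int_1^RM(r)\frac{dr}r\leq\int_{B_R}\frac{F(x)}{\max(1,|x|)}\,dx\leq C(\log R)^{3/4}.
\]
The right side is $o(\log R)$. So there are $R_n\to\infty$ with $M(2R_n)\to0$.

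\medskip\noindent\textit{Step 6: $F$ vanishes.}
Fix $L\geq1$. The function $F(\Phi_1-\Phi_L)$ is integrable, by \eqref{apriori} and \eqref{holder}. By \eqref{test} and \eqref{bracket}, its integral against $\chi_{R_n}$ is at most $C_LM(2R_n)^{1/2}$ in absolute value. Hence $\int F(\Phi_1-\Phi_L)=0$. Now $\Phi_L\leq C/L$ and \eqref{holder} give
\[
\int_{B_L}F\Phi_1=\int_{B_L}F\Phi_L+\int_{\R^d\setminus B_L}F(\Phi_L-\Phi_1)\leq C\sum_{j\geq0}2^{-j/2}M(2^jL),
\]
with $C$ independent of $L$. Fix an integer $j_0\geq0$ and take $L=2^{-j_0}R_n$. For $j\leq j_0$ one has $M(2^jL)\leq2^{j_0+1}M(2R_n)\to0$, and the other terms sum to at most $C2^{-j_0/2}$ by \eqref{apriori}. Letting $n\to\infty$ and then $j_0\to\infty$ gives $\int F\Phi_1=0$. Since $\Phi_1>0$, it follows that $F=0$. \hfill$\Box$

\medskip
The last theorem shows that neither bound in Theorem 4 can be raised. Its proof verifies \eqref{sob} through Sobolev inequalities of the kind studied by [Kenig, Ruiz and Sogge] for operators of second order. The tools are the duality argument behind the estimates of [Strichartz] and the smoothing estimate of [Kenig, Ponce and Vega].

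\paragraph{Theorem 5:} Let the symbol $P$ be a form of degree $k\geq2$. In each of the following cases, some rule has strictly smaller risk than the flat prior rule at every $\theta$:
\begin{itemize}
\item[(a)] $d\geq2k+1$ and $P$ is definite;
\item[(b)] $d\geq2k+2$ and $P$ lies outside a certain proper algebraic subset of the space of forms of degree $k$;
\item[(c)] $d\geq2k+2$ and $P(\xi)=\sum_j\xi_j^k$.
\end{itemize}

\paragraph{Proof:} In case (a), $|P(i\xi)|\geq c|\xi|^k$, and Theorem 2(b) applies.

\medskip\noindent\textit{Step 1: reduction of (b) and (c) to a local estimate.}
If $g$ depends only on the first $2k+2$ coordinates, its gain is unchanged when the remaining variables of $P$ are set to zero. This restriction of forms is linear and surjective, so one may assume $d=2k+2$. Put
\[
q=\max(k,3)+\tfrac32,\qquad\frac1s=\frac12+\frac1{2q}.
\]
It is enough to show that each $\omega\neq0$ has a neighborhood such that, for every $b\in C_c^\infty$ supported there,
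\begin{equation}\label{local}
\|b(D)m\|_q\leq C_b\|P(D)m\|_s\qquad\text{for all Schwartz functions }m.
\end{equation}
Indeed, a partition of unity then gives \eqref{local} for every $b\in C_c^\infty(\R^d\setminus\{0\})$. By scaling,
\[
\|b(D/\lambda)m\|_q\leq C_b\,\lambda^{d(1/s-1/q)-k}\|P(D)m\|_s,
\]
and the exponent is $1-(k+1)/q>0$. Summing a dyadic partition of unity over $\lambda\leq1$ yields $\|\psi_0*m\|_q\leq C\|P(D)m\|_s$, where $\psi_0\geq0$ is a nonzero Schwartz function with Fourier transform supported in $B_1$. For $m=\phi*\pi$ one has $|P(D)m|=|(h\phi)*\pi|$. So \eqref{sob} holds with $\psi=\psi_0*\phi$, and Theorem 2 applies.

If $P(\omega)\neq0$, then $b/P\in C_c^\infty$, and \eqref{local} follows from Young's inequality. Only the zeros of $P$ remain.

\medskip\noindent\textit{Step 2: the zeros of a generic form.}
At a zero $\omega$ with $\nabla P(\omega)\neq0$, restrict the Hessian of $P$ to the tangent hyperplane. By Euler's identity $\omega$ lies in the kernel of this restriction, so its rank is $2k-n$ for some $n\geq0$. For $\omega=(1,0,\dots,0)$, write
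\[
P=p_0\xi_1^k+p_1\xi_1^{k-1}+p_2\xi_1^{k-2}+\cdots,
\]
where the $p_j$ are arbitrary forms of degree $j$ in $\xi_2,\dots,\xi_d$. The condition $\nabla P(\omega)=0$ says that $p_0=0$ and $p_1=0$, and has codimension $2k+2$. A regular zero with a given $n$ means that $p_0=0$, $p_1\neq0$, and $p_2$ has corank $n$ on $\ker p_1$. This has codimension $1+n(n+1)/2$.

Now let $\omega$ range over the unit sphere, which has dimension $2k+1$. All the sets involved are semialgebraic. Counting dimensions shows that, outside a proper algebraic set of forms, every zero $\omega\neq0$ is regular and has $n(n+1)/2\leq2k$. For $k=3$, exclude also the cubics that vanish on some four-dimensional subspace of $\R^8$. These lie in a proper algebraic set, because each subspace imposes $20$ conditions and the subspaces form a family of dimension $16$.

Fix a form that has not been excluded, and a zero $\omega\neq0$. After relabeling coordinates, $P(\xi)=(\xi_d-f(\xi'))p(\xi)$ near $\omega$, with $f,p$ smooth and $p\neq0$. The Hessian of $f$ at $\omega'$ has rank $2k-n$. For smooth $b_0$ supported close to $\omega'$, put $U(t)=e^{itf(D')}b_0(D')$, acting on functions of $x'\in\R^{d-1}$. Then
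\begin{equation}\label{decay}
\|U(t)\|_{L^1\to L^\infty}\leq C(1+|t|)^{-\rho},\qquad
\rho=\begin{cases}2,&k=2,\\ 11/6,&k=3,\\ (k+1)/2,&k\geq4.\end{cases}
\end{equation}
For $k=2$ the form is nondegenerate, so $n=0$. For $k\geq4$ the bound on $n$ gives $n\leq k-1$. In both cases \eqref{decay} follows from (L), as it does when $k=3$ and $n\leq2$.

There remains $k=n=3$. The kernel of the restricted Hessian then has dimension four, so it contains a vector $v$ with $P(v)\neq0$. Since $P(\omega+\tau v)=\tau^3P(v)$, the third derivative of $f$ along $v'$ is nonzero at $\omega'$. The kernel of $U(t)$ is an oscillatory integral with phase $x'\cdot\xi'+tf(\xi')$, and it decays rapidly in $t$ unless $x'/t$ is close to $-\nabla f(\omega')$. In the latter case, apply stationary phase in three directions complementary to the kernel of the Hessian. This gives a factor $|t|^{-3/2}$, with an error $O(|t|^{-5/2})$. At the base point the critical point does not move to first order along $v'$, so the reduced phase has the same third derivative along $v'$ as $f$. Van der Corput's lemma supplies a further factor $|t|^{-1/3}$, which proves \eqref{decay}.

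\medskip\noindent\textit{Step 3: proof of (b).}
Put $r=q-1$. In all three cases of \eqref{decay},
\[
2+2/\rho<r<2\rho .
\]
Interpolating \eqref{decay}, for the amplitude $|b_0|^2$, with the $L^2$ bound gives
\[
\|U(t)U(t')^*\|_{L^{r'}\to L^r}\leq C(1+|t-t'|)^{-\rho(1-2/r)},
\]
where $r'$ is conjugate to $r$. The right side is in $L^{r/2}(\R)$ because $r>2+2/\rho$. Young's inequality and duality therefore give
\begin{equation}\label{str}
\|U(t)G_0\|_{L^r(dt\,dx')}\leq C\|G_0\|_2 .
\end{equation}

Write $t=x_d$, and take $b_0=1$ on the projection of the support of $b$. Put $G=(b/p)(D)P(D)m$, so that $\|G\|_s\leq C\|P(D)m\|_s$. The Schwartz function $b(D)m$ solves $(D_t-f(D'))b(D)m=G$, and hence
\[
b(D)m(t)=i\int_{-\infty}^tU(t-t')G(t')\,dt' .
\]
For $R=1,2,4,\dots$, let $T_RG$ be the part of the integral with $R-1\leq t-t'<2R-1$. Then
\[
\|T_RG\|_\infty\leq CR^{-\rho}\|G\|_1,\qquad\|T_RG\|_r\leq CR^{1/2}\|G\|_2 .
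\]
The first bound is \eqref{decay}. If $G$ is supported in a $t'$-interval of length $R$, the second follows from \eqref{str} and the inequalities of Minkowski and Cauchy--Schwarz. In general, split $G$ into such pieces; their images have bounded overlap, and $r\geq2$.

Riesz--Thorin interpolation, with weight $1/q$ on the first bound, gives
\[
\|T_RG\|_q\leq CR^{(r-2\rho)/(2q)}\|G\|_s .
\]
This is summable over $R$ because $r<2\rho$. So \eqref{local} holds.

\medskip\noindent\textit{Step 4: proof of (c).}
By (a), one may assume $k\geq3$, so that $q=k+3/2$. First, for $b_j\in C_c^\infty(\R)$ and $t\geq0$, one has in one dimension
\begin{equation}\label{airy}
\|e^{itD^k}b_j(D)\|_{L^s\to L^q}\leq C(1+t)^{-1/(2q)} .
\end{equation}
For $t\leq1$ this is Young's inequality. For $t>1$, the dyadic piece at frequencies of size $\lambda$ has $L^1\to L^\infty$ norm at most $C\lambda(t\lambda^k)^{-1/2}$, by van der Corput's lemma. Its $L^2\to L^{q-1}$ norm is at most $C\lambda^{1/2-1/(q-1)}$, by Bernstein's inequality. Interpolation bounds its $L^s\to L^q$ norm by $Ct^{-1/(2q)}\lambda^{(q-k-1)/(2q)}$, and summing over dyadic $\lambda\leq C$ gives \eqref{airy}.

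Given $\omega\neq0$, relabel so that $\omega_d\neq0$. It suffices to prove \eqref{local} for one product $b(\xi)=\prod_jb_j(\xi_j)$ that equals $1$ near $\omega$. Choose it with $b_d$ supported in a compact interval not containing zero. Since $s\leq q$, Minkowski's inequality shows that the bounds \eqref{airy} multiply over coordinates. In particular $e^{itP(D)}b(D)m\to0$ in $L^q$, and with $G=P(D)m$,
\begin{equation}\label{flow}
b(D)m=-i\int_0^\infty e^{itP(D)}b(D)G\,dt .
\end{equation}

The last coordinate is treated separately. For a function $G_0$ of one variable, let $Q(x_d)$ be the $L^2$ norm of $e^{itD^k}b_d(D)G_0(x_d)$ over $0\leq t\leq2R$. The substitution $\tau=\xi^k$ and Plancherel's theorem in $t$ give $\|Q\|_\infty\leq C\|b_d(D)G_0\|_2$. Plancherel's theorem in $x_d$ gives $\|Q\|_2=(2R)^{1/2}\|b_d(D)G_0\|_2$. Since $s\leq2$, it follows that
\begin{equation}\label{smooth}
\|Q\|_q\leq CR^{1/q}\|G_0\|_s .
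\end{equation}
In the part of \eqref{flow} with $R-1\leq t<2R-1$, use \eqref{airy} in the first $2k+1$ coordinates and the Cauchy--Schwarz inequality in $t$. Its $L^q$ norm is at most
\[
CR^{\frac12-\frac{2k+1}{2q}}\big\|e^{itD_d^k}b_d(D_d)G\big\|_{L^q_{x_d}L^2_{t\in[0,2R]}L^s_{x'}}\leq CR^{\frac12-\frac{2k-1}{2q}}\|G\|_s .
\]
The last step moves the $L^s_{x'}$ norm outside by Minkowski's inequality and applies \eqref{smooth}. As $q=k+3/2<2k-1$, the bounds are summable over $R=1,2,4,\dots$. This proves \eqref{local}. \hfill$\Box$

\paragraph{Corollary:} Let $k\geq2$.
\begin{itemize}
\item[(i)] For Lebesgue almost every form $P$ of degree $k$ in $d$ variables, the flat prior rule is admissible if and only if either $d\leq2k$, or $d=2k+1$ and $P$ takes both signs.
\item[(ii)] For $h(z)=\sum_{j=1}^d\He_k(z_j)$, the flat prior rule is admissible if and only if $d\leq2k$ when $k$ is even, and if and only if $d\leq2k+1$ when $k$ is odd.
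\end{itemize}

\paragraph{Proof:} A form that is not definite and does not take both signs lies, up to sign, on the boundary of the convex cone of nonnegative forms. This boundary is a null set, so (i) follows from Theorems 4 and 5. In (ii) the symbol is $\sum_j\xi_j^k$, which is definite for even $k$ and takes both signs for odd $k$, and the same theorems apply. \hfill$\Box$

\section{Discussion}
These results mark how far the admissibility of the posterior predictive mean carries over from proper priors to the flat prior. The observed data have the same law in all the problems above, and the prior and the loss are the same. The critical dimension nevertheless takes the values $4,7,8,11,12,\dots$ in part (ii) of the corollary alone. It is thus a property of the dependence between the observed and the predicted data, and cannot be read from the posterior distribution of $\theta$.

The words ``almost every'' cannot be removed from part (i): a form divisible by $\xi_1$ gives an admissible rule in every dimension, by Theorem 1 with $w=(1,0,\dots,0)$. A description of all the exceptional forms is not attempted here. Also, the dominating rules of Theorem 2 are obtained by compactness, and explicit ones in dimension $2k+2$ remain to be found.

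\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Berger, J. O. (1976). Admissibility results for generalized Bayes estimators of coordinates of a location vector. \textit{Ann. Statist.} 4, 334--356. See also the companion paper on inadmissibility, 302--333.
\item Brown, L. D. (1979). A heuristic method for determining admissibility of estimators, with applications. \textit{Ann. Statist.} 7, 960--994.
\item Brown, L. D. and Hwang, J. T. (1990). Admissibility of confidence estimators. \textit{Proceedings of the 1990 Taipei Symposium in Statistics}.
\item Eaton, M. L. (1992). A statistical diptych: admissible inferences, recurrence of symmetric Markov chains. \textit{Ann. Statist.} 20, 1147--1179.
\item Fourdrinier, D. and Lepelletier, P. (2008). Estimating a general function of a quadratic function. \textit{Ann. Inst. Statist. Math.} 60, 85--119.
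\item Fourdrinier, D. and Wells, M. T. (2012). On improved loss estimation for shrinkage estimators. \textit{Statist. Sci.} 27, 61--81.
\item Gopalan, G. (2015). Admissibility of a posterior predictive decision rule. arXiv preprint.
\item Hartman, P. and Nirenberg, L. (1959). On spherical image maps whose Jacobians do not change sign. \textit{Amer. J. Math.} 81, 901--920.
\item Johnstone, I. (1988). On inadmissibility of some unbiased estimates of loss. \textit{Statistical Decision Theory and Related Topics IV}, vol.~1, 361--379.
\item Kenig, C. E., Ponce, G. and Vega, L. (1991). Oscillatory integrals and regularity of dispersive equations. \textit{Indiana Univ. Math. J.} 40, 33--69.
\item Kenig, C. E., Ruiz, A. and Sogge, C. D. (1987). Uniform Sobolev inequalities and unique continuation for second order constant coefficient differential operators. \textit{Duke Math. J.} 55, 329--347.
\item Littman, W. (1963). Fourier transforms of surface-carried measures and differentiability of surface averages. \textit{Bull. Amer. Math. Soc.} 69, 766--770.
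\item Mitidieri, E. and Pohozaev, S. I. (2001). A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities. \textit{Proc. Steklov Inst. Math.} 234.
\item Portnoy, S. L. (1975). Admissibility of the best invariant estimator of one co-ordinate of a location vector. \textit{Ann. Statist.} 3, 448--450.
\item Stein, C. (1955). A necessary and sufficient condition for admissibility. \textit{Ann. Math. Statist.} 26, 518--522.
\item Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \textit{Proc. Third Berkeley Symp.} 1, 197--206.
\item Stein, E. M. (1993). \textit{Harmonic Analysis}. Princeton University Press.
\item Strichartz, R. S. (1977). Restrictions of Fourier transforms to quadratic surfaces and decay of solutions of wave equations. \textit{Duke Math. J.} 44, 705--714.
\item Yordanov, B. T. and Zhang, Q. S. (2006). Finite time blow up for critical wave equations in high dimensions. \textit{J. Funct. Anal.} 231, 361--374.
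\item Zhou, Y. (2007). Blow up of solutions to semilinear wave equations with critical exponent in high dimensions. \textit{Chinese Ann. Math. Ser. B} 28, 205--212.
\end{list}

\end{document}
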